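# High-dimensional Linear Discriminant Analysis without Eigenvalue Conditions: Missing Data, Slow Rates, and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax excess risk of sparse linear discriminant analysis when the training data are missing completely at random and the covariance matrix is arbitrary. With bounded eigenvalues, it is known that only the observation frequencies of pairs of features matter. We show that without such bounds the risk is governed by sets of $s$ and $2s$ features, where $s$ is the sparsity. One missing entry per observation can slow the rate from $n^{-1}$ to $n^{-1/2}$.

The slow term does not involve the dimension. If every $s$ features are observed together with probability at least $q\le 1/2$, the optimal rate is $s\log(ep/s)/(nq)+\sqrt{\log(1/q)/(nq)}$. For independently missing entries, the second term becomes the rate of convex aggregation. The key technical tool reduces the $\binom ps$ candidate supports to a list of length $O(1/q)$ at only a parametric cost.

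## 1 Introduction

Linear discriminant analysis is a basic model for classification. A label $Y$ is uniform on $\{-1,1\}$, and given $Y$ the feature vector is $X\sim N_p(\mu+Y\delta/2,\Sigma)$. Write $\theta=(\mu,\delta,\Sigma)$, $\beta=\Sigma^{-1}\delta$ and $\Delta=\sqrt{\delta^\top\beta}$. Fisher's rule $\operatorname{sign}\{\beta^\top(X-\mu)\}$ is optimal, with error $\Phi(-\Delta/2)$. Given $\Delta$, the eigenvalues of $\Sigma$ play no role in this benchmark.

In high dimensions one usually assumes that $\beta$ is $s$-sparse (Cai and Liu, 2011; Mai et al., 2012). Cai and Zhang (2019) developed the optimality theory, allowing the training data to be missing completely at random (MCR). For $\Delta$ of constant order their rate is $s\log p/n^*_{\min}$, where $n^*_{\min}$ is the smallest number of times that a pair of features is observed together in a class. If entries are missing independently with probability $\epsilon$, the effective sample size is thus $n(1-\epsilon)^2$.

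That theory keeps the eigenvalues of $\Sigma$ between two constants. The rates of Loh and Wainwright (2012), Wang et al. (2019) and Risebrow and Berrett (2026) for regression also depend on eigenvalues or restricted eigenvalues. So do those of Reyero Lobo et al. (2025) for discriminant analysis and Ray Choudhury et al. (2026) for logistic regression. For sparse regression with complete data, in contrast, the minimax prediction rate needs no such condition (Verzelen, 2012). It is natural to ask whether the condition is equally dispensable with incomplete data, and what replaces $n^*_{\min}$ if it is not. The goal of this paper is to answer these questions.

Let $(X_t,Y_t)$, $t=1,\dots,n$, be independent copies of $(X,Y)$. Let $O_t\subset[p]$ be i.i.d. with law $F$ and independent of the data. We observe the rows $(Y_t,O_t,(X_{tj})_{j\in O_t})$. As in Cai and Zhang (2019), the point to be classified is complete, and a classifier is judged by its excess risk
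$$\mathcal E_\theta(\hat C)=\mathbb P_\theta(\hat C(X)\ne Y\mid \hat C)-\Phi(-\Delta/2).$$
We use their parameter space with the eigenvalue bounds removed:
$$\mathcal H(s,M)=\{\theta:\ \Sigma\succ0,\ \|\beta\|_0\le s,\ M\le\Delta\le3M\}.$$

Put $q_k(F)=\min_{|T|=k}F(T\subset O)$, and note that $2q_s-1\le q_{2s}\le q_s$. For $0<q\le1$ and $(2q-1)_+\le q'\le q$, define
$$\Psi(q,q')=\{F:q_s(F)\ge q,\ q_{2s}(F)\ge q'\}.$$
Let $\Psi_{\rm ind}(q)$ consist of the laws with $q_s(F)\ge q$ under which the coordinates are missing independently. For a class $\Psi$, the minimax excess risk $\mathcal R_\alpha(\Psi)$ is the infimum of those $x$ for which some possibly randomized classifier satisfies
$$\sup_{\theta\in\mathcal H(s,M),\,F\in\Psi}\mathbb P(\mathcal E_\theta(\hat C)>x)\le\alpha .$$

With $d=s\log(ep/s)$, set
$$r=\frac d{nq}+\min\left\{\sqrt{\frac{\log(2/q)}{nq}},\ \frac{\log(2/q)}{nq'}\right\},$$
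$$r_{\rm ind}=\frac d{nq}+\psi,\qquad \psi=\sqrt{\frac1{nq}\log\Big(1+\frac1{nq^3}\Big)}.$$

**Theorem 1.** *Let $0<\alpha<1/4$, $s\ge2$, $p\ge4s/q$ and $M\ge1$. The following hold with $c_\alpha>0$ and the implied constants depending only on $\alpha$.*

1. *If $M^2r\le c_\alpha$, then $\mathcal R_\alpha(\Psi(q,q'))\asymp Me^{-M^2/8}\,r$.*
2. *If $M^2r_{\rm ind}\le c_\alpha$, then $\mathcal R_\alpha(\Psi_{\rm ind}(q))\asymp Me^{-M^2/8}\,r_{\rm ind}$.*

For complete data, $q=1$ and removing the eigenvalue bounds costs nothing. For incomplete data, pairs are replaced by $s$-sets, so $(1-\epsilon)^2$ becomes $(1-\epsilon)^s$, and a second term appears. If only $q_s\ge q$ is assumed, then $q'=(2q-1)_+$ and there is a phase transition. As $n\to\infty$, the risk is of order $n^{-1}$ for $q>1/2$ and $n^{-1/2}$ for $q\le1/2$. Under independence, $\psi$ is the optimal rate for convex aggregation of $1/q$ functions from $nq$ observations (Tsybakov, 2003).

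The closest precedent for the slow term is due to Saad and Blanchard (2021). They showed that prediction with expert advice has rate $n^{-1/2}$ when one expert can be queried per round, and a fast rate when two can. Their upper bound uses the better of separate and pairwise comparisons. Its analogue for $\binom ps$ supports is $\min\{\sqrt{d/(nq)},\,d/(nq')\}$. Theorem 1 shows that this is not optimal: the complexity $d$ is paid only at the rate $1/(nq)$, even if many pairs of supports are never observed together.

The upper bounds are attained by a rule that we call SLIDA (**S**hort-**LI**st **D**iscriminant **A**nalysis). It searches over all supports, and no claim of computational efficiency is made.

Section 2 constructs the classifier. Section 3 gives the upper and lower bounds and applies them to particular missingness laws. Section 4 contains the proofs.

## 2 Methodology

### 2.1 Notation and definitions

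We write $\|V\|=(\mathbb EV^2)^{1/2}$, and identify a function $f$ with $f(X)$ for a fresh $X$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$, and $\phi$ is the standard normal density. Constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences. We set $a/0=\infty$ for $a>0$. A row is *complete for $T$* if $T\subset O_t$.

We use the least squares form of discriminant analysis, as do Mai et al. (2012). Since $\operatorname{Cov}(X)=\Sigma+\delta\delta^\top/4$ and $\operatorname{Cov}(X,Y)=\delta/2$, the best affine predictor of $Y$ is
$$f^*(x)=\tfrac12\sigma^2\beta^\top(x-\mu),\qquad\sigma^2=(1+\Delta^2/4)^{-1}.$$
Every affine $f$ satisfies $\|Y-f\|^2=\sigma^2+\|f-f^*\|^2$.

The sample is divided into five batches of size $m=\lfloor n/5\rfloor$. If a required quantity is undefined, the procedure returns an arbitrary rule.

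### 2.2 A short list of candidates

**Step 1 (Fitting).** For every $T\subset[p]$ with $|T|=s$, regress $Y$ on $(1,X_T)$ using the rows of batch 1 that are complete for $T$. Call the fit $f_T$.

**Step 2 (Screening).** Let $\hat L_T$ be the average of $(Y-f_T)^2$ over the rows of batch 2 that are complete for $T$. Put
$$\hat\sigma^2=\min_T\hat L_T,\qquad\mathcal T=\{T:\hat L_T\le6\hat\sigma^2\},\qquad \ell_T=(Y-f_T)^2/\hat\sigma^2 .$$
We write $\ell_{T,t}$ for the value of $\ell_T$ on row $t$.

**Step 3 (Listing).** Let $w_1$ be uniform on $\mathcal T$, and let $\lambda$ be a small absolute constant. For rows $t=1,\dots,m$ of batch 3, let $\pi_t$ be $w_t$ conditioned on $\{T:T\subset O_t\}$, and set
$$w_{t+1}(T)=w_t(T)\,\frac{e^{-\lambda\ell_{T,t}}}{\sum_{T'}\pi_t(T')e^{-\lambda\ell_{T',t}}}\qquad\text{for }T\subset O_t. \tag{1}$$
The other weights are unchanged. Then draw $\lceil2q^{-1}\log(16/\alpha)\rceil$ indices $t$ independently and uniformly from $[m]$, and for each draw one set from $\pi_t$. Rows that are complete for no $T\in\mathcal T$ produce no update and no set. The sets drawn form the list $\mathcal L$.

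**Remark 1.** Update (1) is the "sleeping experts" update of Freund et al. (1997). It makes $\pi_t$ accurate, on average, on the rows that contain the true support. These rows cannot be recognized, but they have frequency at least $q$, so $O(1/q)$ draws find one. The conclusion resembles list-decodable learning (Charikar et al., 2017).

### 2.3 Selection from the list

We use three operations. Put $z=1/(nq^3)$.

**Direct comparison.** Choose the $T\in\mathcal L$ with the smallest average of $\ell_T$ over the rows of batch 4 that are complete for $T$.

**Pruning at level $v$.** Call $T,T'\in\mathcal L$ neighbors if at least $mv/2$ rows of batch 4 are complete for $T\cup T'$. Let $\hat D_{TT'}$ be the average of $\ell_T-\ell_{T'}$ over those rows. Each set is its own neighbor, with $\hat D_{TT}=0$. Let $H(T)$ be the maximum of $\hat D_{TT'}$ over the neighbors $T'$ of $T$. Go through $\mathcal L$ in increasing order of $H$, keeping a set unless one of its neighbors has already been kept.

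**Elimination.** Let $\rho_k=2^kAr_{\rm ind}$, where $A$ is a large constant depending on $\alpha$. Let $k_0$ be the first $k\geq 1$ with $\rho_k\ge12$. Rounds $k=k_0,\dots,1$ use disjoint groups of $m_k=\lfloor m/(4k^2)\rfloor$ pairs of rows from batch 5. In a round with $N$ active sets, each active $T$ receives a score.

* If $N\le1+z$, the score is the average of $\ell_T$ over the first rows of the pairs, using those complete for $T$.
* If $N>1+z$, form for each pair, with observed sets $O$ and $O'$, the hybrid
$$\tilde O=(O\setminus T)\cup(O'\cap T).$$
The pair is *usable* if $T\subset O$ and $\tilde O$ contains an active set. Let $J$ be the first such set in a fixed order. Since $J\subset\tilde O\subset O$, the difference $\ell_T-\ell_J$ can be computed on the first row. The score is its average over the usable pairs.

Sets whose score exceeds the smallest score by more than $\rho_k/8$ are discarded. After the last round any survivor is chosen. This is successive elimination in the sense of Even-Dar et al. (2006). The hybrid ensures that the opponent $J$ has the same distribution for every $T$.

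**Step 4 (Construction of SLIDA).** For $\Psi(q,q')$, use direct comparison if the minimum in $r$ is attained by its first term. Otherwise prune at level $q'$ and choose a remaining set. For $\Psi_{\rm ind}(q)$, use direct comparison if $z\ge q^{-1/2}$. Otherwise prune at level $q^{3/2}$ and run elimination on the pruned list. With $\hat T$ the chosen set, let $\hat C_{\rm SLIDA}=\operatorname{sign}f_{\hat T}$.

## 3 Theoretical properties of SLIDA

### 3.1 Upper bounds

In this subsection $0<\alpha<1$, $p\ge2s$, $\|\beta\|_0\le s$, and $\Sigma\succ0$ is arbitrary. The first result shows that the short list contains a rule with parametric accuracy.

**Theorem 2.** *Suppose $q_s(F)\ge q$ and $d/(nq)\le c_\alpha$. Then $|\mathcal L|\le C_\alpha/q$, and with probability at least $1-\alpha/2$,*
$$\min_{T\in\mathcal L}\|f_T-f^*\|^2\le C_\alpha\sigma^2\frac d{nq}.$$

The second terms of $r$ and $r_{\rm ind}$ are the cost of selecting from this list.

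**Theorem 3.** *Suppose $F\in\Psi(q,q')$, $\Delta\ge1$ and $\Delta^2r\le c_\alpha$. Then*
$$\mathbb P\big(\mathcal E_\theta(\hat C_{\rm SLIDA})\le C_\alpha\Delta e^{-\Delta^2/8}\,r\big)\ge1-\alpha .$$
*The same holds with $\Psi_{\rm ind}(q)$ and $r_{\rm ind}$ in place of $\Psi(q,q')$ and $r$.*

### 3.2 Minimax lower bounds

The lower bounds apply to each individual law $F$, even when it is known. We write $\mathcal R_\alpha(F)$ for $\mathcal R_\alpha(\{F\})$.

**Theorem 4.** *Let $0<\alpha<1/4$, $s\ge2$ and $M\ge1$.*

1. *Let $p\ge4s$, $1\le k<s$ and $|B|=s-k$. Suppose $F(B\subset O,\ O\cap K\ne\emptyset)\le u$ for every $k$-set $K$ disjoint from $B$. Then*
$$\mathcal R_\alpha(F)\ge cMe^{-M^2/8}\min\Big\{1,\frac{k\log(ep/k)}{nu}\Big\}.$$
2. *Let $B_1,\dots,B_N$ be disjoint $s$-sets, $N\ge2$, and let $I=\{i:B_i\subset O\}$. Suppose $F(I=\{i\})\le u_1$ and $F(i\in I,\ |I|\ge2)\le u_2$ for all $i$. Then*
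$$\mathcal R_\alpha(F)\ge cMe^{-M^2/8}\min\Big\{1,\sqrt{\frac{\log N}{nu_1}},\frac{\log N}{nu_2}\Big\}.$$
3. *If $q_s(F)=0$, then $\mathcal R_\alpha(F)\ge cMe^{-M^2/8}$ for every $n$.*

In part 2, the sums over the blocks are nearly identical, and exactly one of them is the optimal discriminant. Each sum is hidden unless its whole block is observed, as in additive secret sharing. Lower bounds that exploit the rarity of nearly complete observations also appear in Wang et al. (2019) and Ray Choudhury et al. (2026).

### 3.3 Particular missingness laws

Throughout this subsection $0<\alpha<1/4$, $s\ge2$ and $M\ge1$. For a fixed law there are exactly three possibilities.

**Corollary 1.** *Fix $p\ge2s$, $M$ and $F$, and let $n\to\infty$. Then, with constants depending on the fixed quantities,*
$$\mathcal R_\alpha(F)\asymp\begin{cases}1,&q_s(F)=0,\\ n^{-1/2},&q_s(F)>0=q_{2s}(F),\\ n^{-1},&q_{2s}(F)>0.\end{cases}$$

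The slow rate requires very few missing values and only a polynomial condition number.

**Corollary 2.** *Let $p\ge8s$, and suppose each row lacks exactly one entry, chosen uniformly among the first $2s$. If $M^2(d/n+n^{-1/2})\le c_\alpha$, then*
$$\mathcal R_\alpha(F)\asymp Me^{-M^2/8}\Big(\frac dn+\frac1{\sqrt n}\Big).$$
*This remains true if $\Sigma$ is required to have condition number at most $Cs\sqrt n$, for a suitable absolute constant $C$.*

Here every pair of features is observed with probability at least $1-1/s$. With bounded eigenvalues, this law would not affect the rate at all.

**Corollary 3.** *Suppose each entry is missing independently with probability $\epsilon<1$, and put $q=(1-\epsilon)^s$. Under the conditions of Theorem 1(2),*
$$\frac d{(1+s\epsilon)nq}+\psi\ \lesssim\ \frac{\mathcal R_\alpha(F)}{Me^{-M^2/8}}\ \lesssim\ \frac d{nq}+\psi .$$

**Remark 2.** These bounds match if $s\epsilon=O(1)$ or $\psi\gtrsim d/(nq)$. Otherwise, for this single law, the first term is determined only up to the factor $1+s\epsilon\le\log(e/q)$. We leave that factor open. It does not affect Theorem 1.

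## 4 Proofs

### 4.1 Auxiliary facts and lemmas

We use the following standard facts. For (b)–(d), see Vershynin (2012, Proposition 5.16, Lemma 5.15 and Theorem 5.39).

(a) $\mathbb P(\mathrm{Bin}(k,u)<ku/2)\le e^{-ku/8}$.

(b) If $\|V\|_{\psi_1}\le b$ and $1\le x\le k$, the mean of $k$ independent copies of $V$ is within $Cb\sqrt{x/k}$ of $\mathbb EV$ with probability at least $1-2e^{-x}$.

(c) If $\|V\|_{\psi_1}\le b$ and $|\lambda|\le c/b$, then $\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le C\lambda^2b^2$.

(d) Let $W\in\mathbb R^j$ satisfy $\mathbb EWW^\top=I$, with sub-Gaussian norm bounded by an absolute constant. The sample second moment matrix of $k\ge C(j+x)$ independent copies has smallest eigenvalue at least $1/2$ with probability at least $1-2e^{-x}$.

Every affine function $V$ of $(X,Y)$ has the form $a+bY+b'G$, with $G$ standard normal and independent of $Y$. Hence, for any two such functions and any $\Sigma$,
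$$\|V\|_{\psi_2}\le C\|V\|,\qquad\|VV'\|_{\psi_1}\le C\|V\|\,\|V'\|. \tag{2}$$

Suppose $V=\Delta Y/2+G$. Disagreeing with the Bayes rule $\operatorname{sign}V$ on a set of values $x$ of $V$ increases the error by the integral of $g(|x|)$ over that set, where
$$g(x)=\tfrac12\{\phi(x-\Delta/2)-\phi(x+\Delta/2)\}=\phi(\Delta/2)e^{-x^2/2}\sinh(\Delta x/2). \tag{3}$$

**Lemma 1.** *Let $f$ be affine with $\|f-f^*\|^2\le\eta\sigma^2$. If $\Delta\ge1$ and $\Delta^2\eta\le1/16$, then $\mathcal E_\theta(\operatorname{sign}f)\le10\Delta\phi(\Delta/2)\eta$.*

*Proof.* Let $V=\beta^\top(X-\mu)/\Delta=\Delta Y/2+G$. Then $\|V\|^2=\sigma^{-2}$, and $f^*=\gamma_*V$ with $\gamma_*=\Delta\sigma^2/2$. The vector $X-V\delta/\Delta$ is Gaussian and independent of $(V,Y)$. So $f=\gamma V+\xi$, where $\xi$ is a possibly noncentered Gaussian variable independent of $(V,Y)$, and
$$(\gamma-\gamma_*)^2\sigma^{-2}+\mathbb E\xi^2\le\eta\sigma^2 .$$
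It follows that $\gamma\ge\gamma_*/2$, and that $D=\xi/\gamma$ satisfies $\mathbb ED^2\le16\eta/(\Delta^2\sigma^2)\le20\eta$. By (3),
$$\mathcal E_\theta(\operatorname{sign}f)=\mathbb E\int_0^{|D|}g\le\frac{2\phi(\Delta/2)}\Delta\,\mathbb E\{\cosh(\Delta D/2)-1\}\le\frac{2\phi(\Delta/2)}\Delta\big(e^{\Delta^2\mathbb ED^2/8}-1\big).$$
Now use $e^x-1\le2x$ on $[0,1]$. ∎

### 4.2 Proof of Theorem 2

The bound on $|\mathcal L|$ holds by construction. Fix an $s$-set $S$ containing the support of $\beta$, and let $q_S=F(S\subset O)\ge q$. We exclude eight events below. By the choice of $c_\alpha$ and $C_\alpha$, each has probability at most $\alpha/16$.

*Batch 1.* By (a), there are $k\ge mq/2$ rows complete for $S$. Let $W$ be $(1,X_S)$, linearly transformed so that $\mathbb EWW^\top=I_{s+1}$. Let $\varepsilon=Y-f^*$. Then $\mathbb EW\varepsilon=0$, and (2) gives $\mathbb E|W\varepsilon|^2\le Cs\sigma^2$ in the Euclidean norm. As $f^*$ is linear in $W$, the normal equations, (d) and Markov's inequality give
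$$\|f_S-f^*\|^2\le4\Big|\frac1k\sum_tW_t\varepsilon_t\Big|^2\le C_\alpha\sigma^2\frac s{nq}\le\sigma^2 .$$

*Batch 2.* There are at most $e^d$ sets $T$. By (a), (b) and (2), all of them satisfy $\frac12\le\hat L_T/\|Y-f_T\|^2\le\frac32$. Consequently
$$\sigma^2/2\le\hat\sigma^2\le\hat L_S\le3\sigma^2 .$$
Thus $S\in\mathcal T$, and $\|Y-f_T\|^2\le12\hat\sigma^2$ for all $T\in\mathcal T$.

From now on we condition on the first two batches. Put $\ell_*=(Y-f^*)^2/\hat\sigma^2$ and
$$\eta_T=\mathbb E(\ell_T-\ell_*)=\|f_T-f^*\|^2/\hat\sigma^2 .$$
Since $\ell_T-\ell_*=(f^*-f_T)(2Y-f_T-f^*)/\hat\sigma^2$, (2) gives, for $T\in\mathcal T$,
$$\eta_T\le12,\qquad\|\ell_T\|_{\psi_1}\le C,\qquad\|\ell_T-\ell_*\|_{\psi_1}\le C\sqrt{\eta_T}. \tag{4}$$
By (c), the absolute constant $\lambda$ can be chosen so that
$$\mathbb Ee^{-\lambda(\ell_T-\ell_*)}\le e^{-\lambda\eta_T/2}\le1-\lambda\eta_T/4. \tag{5}$$

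*Batch 3.* Update (1) preserves the total weight. So $w_{m+1}(S)\le1$, whereas $w_1(S)\ge e^{-d}$. With $\mathcal I=\{t:S\subset O_t\}$, telescoping gives
$$d\ge\sum_{t\in\mathcal I}\Big\{-\lambda(\ell_{S,t}-\ell_{*,t})-\log\sum_T\pi_t(T)e^{-\lambda(\ell_{T,t}-\ell_{*,t})}\Big\}.$$
We apply the usual log-moment argument (see Zhang, 2006). Given the earlier rows and $O_t$, the distribution $\pi_t$ is fixed and $(X_t,Y_t)$ has its original law. By Jensen's inequality and (5), the term in braces has conditional mean at least $-\lambda\eta_S+\frac\lambda4\sum_T\pi_t(T)\eta_T$. Therefore
$$\mathbb E\sum_{t\in\mathcal I}\sum_T\pi_t(T)\eta_T\le4mq_S\eta_S+4d/\lambda. \tag{6}$$

By (a), we may assume $|\mathcal I|\ge mq_S/2$. Some sampled index then lies in $\mathcal I$, except with probability at most $\alpha/16$. Given the batch, the first such index is uniform on $\mathcal I$. Let $T^\circ$ be the set drawn for it. By (6), the expectation of $\eta_{T^\circ}$ restricted to these two events is at most $8\eta_S+8d/(\lambda mq)$. Markov's inequality gives
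$$\min_{T\in\mathcal L}\eta_T\le C_\alpha\frac d{nq}. \tag{7}$$
Since $\hat\sigma^2\le3\sigma^2$, the theorem follows. ∎

### 4.3 Proof of Theorem 3

Condition on $\mathcal L$ and the first three batches, on the event just constructed. By Lemma 1, it suffices to show that $\eta_{\hat T}\le C_\alpha r$, or $\eta_{\hat T}\le C_\alpha r_{\rm ind}$, with probability at least $1-\alpha/2$. Write $\eta_0=\min_{T\in\mathcal L}\eta_T$.

**Lemma 2.** *Each of the following holds with probability at least $1-\alpha/4$.*

1. *If $nq\ge C_\alpha\log(2/q)$, direct comparison returns a set with $\eta_T\le\eta_0+C_\alpha\sqrt{\log(2/q)/(nq)}$.*
2. *If $nv\ge C_\alpha\log(2/q)$, any two distinct sets kept by pruning at level $v$ satisfy $F(T\cup T'\subset O)<v$. Moreover, some kept set has $\eta_T\le6\eta_0+C_\alpha\log(2/q)/(nv)$.*

*Proof.* Part 1 follows from (a), (b), (4) and a union bound over $\mathcal L$.

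For part 2, take a union bound over pairs. By (a), all pairs with $F(T\cup T'\subset O)\ge v$ are neighbors, which proves the first claim. By (b) and (4), applied given the observed sets, all neighbors satisfy
$$|\hat D_{TT'}-(\eta_T-\eta_{T'})|\le\sqrt{(\eta_T+\eta_{T'})\gamma}\le\tfrac12(\eta_T+\eta_{T'})+\gamma,$$
where $\gamma=C_\alpha\log(2/q)/(nv)$. If $T_0$ attains $\eta_0$, then $H(T_0)\le\frac32\eta_0+\gamma$. Pruning keeps a neighbor $T$ of $T_0$, possibly $T_0$ itself, with $H(T)\le H(T_0)$. Hence
$$\tfrac12\eta_T-\tfrac32\eta_0-\gamma\le\hat D_{TT_0}\le\tfrac32\eta_0+\gamma,$$
so that $\eta_T\le6\eta_0+4\gamma$. ∎

For $F\in\Psi(q,q')$, Lemma 2 shows that pruning at level $q'$ keeps only one set. Together with (7), the lemma proves the first assertion of the theorem.

Now let $F\in\Psi_{\rm ind}(q)$. If $z\ge q^{-1/2}$, then $\log(2/q)\le3\log(1+z)$, and Lemma 2(1) suffices. Assume $z<q^{-1/2}$. Then
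$$nq^2\psi=\sqrt{\log(1+z)/z}\ge(1+z)^{-1/2}\ge q^{1/4}/\sqrt2 .$$
Using $q^{1/4}\log(2/q)\le C$ and $\log N\le\sqrt N$, we obtain
$$\frac{\log(2/q)}{nq^{3/2}}\le C\psi,\qquad\frac{\log N}{nq^2N}\le\psi\quad\text{for }N>1+z. \tag{8}$$

Take $A$ large, and then $c_\alpha\le1/A$. By Lemma 2(2), (7) and (8), the best set $T_1$ in the pruned list has $\eta_{T_1}\le\rho_0/2$. Every round has $\rho_k\le24$. Since $k^3\le4\cdot2^k$,
$$k^3\psi\le4\rho_k/A\le96/A. \tag{9}$$
As $\psi\ge c/n$, this also ensures $m_k\ge cn/k^2$.

We show by induction that, at the start of round $k$, the set $T_1$ is active and every active set has $\eta_T\le\rho_k$. This holds for $k=k_0$ by (4). Condition on everything before round $k$. If $N=1$ there is nothing to prove. Otherwise put $x=\log(2^{k+4}N/\alpha)\le C_\alpha k\log N$.

*Case $N\le1+z$.* The terms in the score of $T$ have mean $\eta_T+\mathbb E\ell_*$ and $\psi_1$-norm at most $C$. Their number is binomial with mean at least $2\nu$, where $\nu=m_kq/2$. By the definition of $\psi$, we have $x/\nu\le C_\alpha k^3\psi^2$.

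*Case $N>1+z$.* Let $u$ be the probability that $O\sim F$ contains an active set. Bonferroni's inequality, applied to $j=\min\{N,\lceil q^{-1/2}\rceil\}$ active sets, gives
$$u\ge jq-\tbinom j2q^{3/2}\ge jq/2 .$$
Because $F$ is a product law, $\tilde O$ has law $F$ and is independent of the event $\{T\subset O\}$. A pair is therefore usable with probability at least $qu$. Given that it is usable, $J$ is independent of $(X,Y)$ and has a law that does not depend on $T$.

The terms in the score thus have mean $\eta_T-\mathbb E\eta_J$. By (4), their $\psi_1$-norm is at most $C\sqrt{\rho_k}$. Their number is binomial with mean at least $2\nu$, where now $\nu=m_kqu/2$. By (8) and $N\le C_\alpha/q$, we have $x/\nu\le C_\alpha k^3\psi$.

In both cases (9) gives $x/\nu\le1/4$. Apply (a) and (b). Except with probability $3Ne^{-x}$, every score equals $\eta_T$ plus a constant common to all $T$, up to an error of at most
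$$C_\alpha\max\Big\{k^{3/2}\psi,\sqrt{\rho_kk^3\psi}\Big\}\le C_\alpha\rho_k/\sqrt A\le\rho_k/16 .$$
So $T_1$ survives, and every survivor has $\eta_T\le\eta_{T_1}+\rho_k/4\le\rho_{k-1}$. The failure probabilities sum to less than $\alpha/4$. After the last round, $\eta_{\hat T}\le\rho_0=Ar_{\rm ind}$. ∎

### 4.4 Proof of Theorem 4

#### 4.4.1 Auxiliary lemmas

Let $B_1,\dots,B_N$ be disjoint nonempty subsets of $[p]$. Let $(U,Y)$ follow a discriminant model in $\mathbb R^N$ with nonsingular covariance. Define
$$X_{B_i}=|B_i|^{-1/2}U_i\mathbf 1+\Lambda\zeta_i, \tag{10}$$
where $\Lambda>0$ and $\zeta_i$ is standard Gaussian on $\mathbf 1^\perp\subset\mathbb R^{B_i}$. Any remaining coordinates are standard normal. All these noise variables are independent of each other and of $(U,Y)$.

The vector $X$ is an orthogonal transformation of $U$ together with independent noise. It therefore follows a discriminant model with $\Sigma\succ0$ and the same $\Delta$. Its discriminant direction is supported on the blocks used by that of $U$. Write $I(O)=\{i:B_i\subset O\}$.

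**Lemma 3.** *Let $P,Q$ be two such models for $(U,Y)$, and let $P^I,Q^I$ be the laws of $(U_I,Y)$. As $\Lambda\to\infty$, the Kullback–Leibler divergence between the two laws of an observed row tends to $\sum_OF(O)\,\mathrm{KL}(P^{I(O)},Q^{I(O)})$.*

*Proof.* Condition on $O$ and $Y$. A complete block is equivalent to $U_i$ together with noise that has the same law under both models. Divide the observed entries of the incomplete blocks by $\Lambda$. Jointly with $U_{I(O)}$, they form a Gaussian vector. Its mean and covariance converge to those of $U_{I(O)}$ and the corresponding entries of the $\zeta_i$. The limiting covariance is nonsingular, because every proper subvector of $\zeta_i$ has nonsingular covariance. The Gaussian divergence is continuous at such a limit. ∎

**Lemma 4.** *Let $\theta_1,\dots,\theta_L\in\mathcal H(s,M)$, with $L\ge2$. Suppose a fixed invertible linear map takes $X$ to $(V,W)$ such that, under $\theta_i$,*
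$$V=MY/2+G+a_i^\top W .$$
*Here $Y,G,W$ are independent, $G\sim N(0,1)$, and $W$ has a centered Gaussian law not depending on $i$. Assume that*

* *$\tau^2/2\le\operatorname{Var}\{(a_i-a_j)^\top W\}\le4$ for all $i\ne j$, and*
* *the laws $\bar P_i$ of an observed row satisfy $n\,\mathrm{KL}(\bar P_i,\bar Q)\le\frac1{10}\log L$ for a common law $\bar Q$.*

*Then $\mathcal R_\alpha(F)\ge cMe^{-M^2/8}\tau^2$ for every $\alpha<1/4$.*

*Proof.* Let $D=(a_i-a_j)^\top W$ have variance $v$. Given $W$, the two Bayes rules disagree on an interval of values of $V$ of length $|D|$. At each point of it, a classifier $\hat C$ disagrees with one of them. By (3) with $\Delta=M$, and $\sinh x\ge x$,
$$\begin{aligned}\mathcal E_{\theta_i}(\hat C)+\mathcal E_{\theta_j}(\hat C)&\ge\mathbb E\int_0^{|D|}\min\{g(x),g(|D|-x)\}\,dx\\&\ge\frac{M\phi(M/2)}8\,\mathbb E\big(D^2e^{-D^2/2}\big)=\frac{M\phi(M/2)\,v}{8(1+v)^{3/2}}.\end{aligned}$$
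So $\mathcal E_{\theta_i}(\hat C)<cMe^{-M^2/8}\tau^2$ for at most one $i$, and $\hat C$ defines a test among the hypotheses.

Every test has maximal error probability at least $1/4$. For $L\ge4$ this is Fano's inequality. For $L\le3$, Pinsker's inequality bounds the total variation distance between two of the sample laws by $2\sqrt{(\log3)/20}<1/2$. ∎

#### 4.4.2 Main proof of Theorem 4

In each construction we choose $\tau\le1$ so that $n$ times the limit in Lemma 3 is at most $\frac1{20}\log L$. We then fix $\Lambda$ large enough for Lemma 4 to apply. The noise variables in (10) are included in $W$. We use the identity
$$\mathbb E\,\mathrm{KL}\big(N(\tau\xi,1),N(0,1+\tau^2)\big)=\tfrac12\log(1+\tau^2)\le\tau^2/2,\qquad\xi\sim N(0,1). \tag{11}$$

*Part 1.* Take $B_1=B$, and make each of the other $p'=p-s+k\ge4k$ coordinates a block. By Massart (2007, Lemma 4.10), there is a family of $L$ subsets $K$ of these coordinates, each of size $k$, with pairwise symmetric differences larger than $k/2$ and
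$$\log L\ge0.2\,k\log(p'/k)\ge ck\log(ep/k).$$
Let $U_{-1}$ be standard Gaussian and independent of $(Y,G)$. Under hypothesis $K$, set
$$U_1=MY/2+G+\tau k^{-1/2}\sum_{j\in K}U_j .$$
Then $\Delta=M$, and $\beta$ is supported on the $s$-set $B\cup K$. With $V=U_1$, the variances in Lemma 4 lie in $[\tau^2/2,2\tau^2]$.

Under the reference law $Q$, let $U_1=MY/2+\sqrt{1+\tau^2}\,G$. The laws of $(U_{I(O)},Y)$ agree unless $B\subset O$ and $O\cap K\ne\emptyset$. In that case their divergence is at most $\tau^2/2$, by (11) and data processing. The limit in Lemma 3 is thus at most $u\tau^2/2$. Take $\tau^2=\min\{1,\log L/(10nu)\}$.

*Part 2.* Let $G,\xi_0,\dots,\xi_N$ be independent standard normal variables, independent of $Y$. For $i=0,\dots,N$, define $P_i$ by
$$U_j=MY/2+G+\tau(\xi_j-\xi_i),\qquad j=1,\dots,N. \tag{12}$$
The hypotheses are $P_1,\dots,P_N$, and $P_0$ is the reference law. Under $P_i$ with $i\ge1$, we have $U_i=MY/2+G$, and the differences between the $U_j$ are independent of $(Y,G)$. Hence $\Delta=M$ and $\beta$ is supported on $B_i$.

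The differences $U_j-U_1=\tau(\xi_j-\xi_1)$ have the same joint law for all $i$, and under $P_i$,
$$U_1=MY/2+G-(U_i-U_1).$$
This is the form required in Lemma 4, with all the variances equal to $2\tau^2$.

There are three cases for $\mathrm{KL}(P_i^I,P_0^I)$.

* If $i\notin I$, it is zero, as one sees by exchanging $\xi_i$ and $\xi_0$.
* If $I=\{i\}$, it equals $\mathrm{KL}(N(0,1),N(0,1+2\tau^2))\le\tau^4$.
* Otherwise it is at most $\tau^2/2$. Indeed, $U$ is a fixed function of $(Y,\xi_1,\dots,\xi_N,G-\tau\xi_i)$, and (11) applies to the last component given the others.

The limit in Lemma 3 is therefore at most $u_1\tau^4+u_2\tau^2/2$. Take $\tau^2$ to be a small constant times the minimum in the statement.

*Part 3.* Let $T$ be an $s$-set with $F(T\subset O)=0$, and pick $j\in T$. Use the construction of part 1 with $B=T\setminus\{j\}$, $\tau=1$, and the two hypotheses $U_1=MY/2+G\pm U_j$. The limiting divergences are zero. ∎

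### 4.5 Proofs of Theorem 1 and the corollaries

*Theorem 1.* The upper bounds follow from Theorem 3, since $\Delta e^{-\Delta^2/8}\le3Me^{-M^2/8}$ on $\mathcal H(s,M)$. For the lower bounds we treat the two terms separately.

Suppose coordinate 1 is observed with probability $q$ and all others always are. This law belongs to both classes. Theorem 4(1), with $B=\{1\}$, $k=s-1$ and $u=q$, gives the term $d/(nq)$.

For the second term of $r$, take $N=\max\{2,\lfloor1/q\rfloor\}$ disjoint $s$-sets. Define $F_N$ by choosing one block uniformly and deleting one independent, uniformly chosen coordinate from each of the other blocks. For an $s$-set $T$, put $x_j=|T\cap B_j|/s$, so that $\sum_jx_j\le1$. Then
$$F_N(T\subset O)=\frac1N\sum_i\prod_{j\ne i}(1-x_j)\ge\frac1N\sum_i\Big(1-\sum_{j\ne i}x_j\Big)\ge\frac1N .$$
Let $F$ give a complete row with probability $q'$, and otherwise follow $F_N$. Then $q_{2s}(F)\ge q'$, and
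$$q_s(F)\ge q'+(1-q')/N\ge q .$$
The last inequality uses $1/N\ge q$ if $q\le1/2$, and $q'\ge2q-1$ otherwise. Apply Theorem 4(2) with $u_1=1/N\le2q$ and $u_2=q'$, noting that $\log(2/q)\le3\log N$.

For $\psi$, observe each coordinate independently with probability $q^{1/s}$, and take $N=\max\{2,\lceil\sqrt z\rceil\}$. Since $nq\ge1$, we have $N\le2/q$, so the blocks fit in $[p]$. Theorem 4(2) applies with $u_1=q$ and $u_2=Nq^2$. From $\log(1+z)\le3\log N$ we get $\sqrt{\log N/(nq)}\ge\psi/\sqrt3$. Also
$$Nnq^2\psi=N\sqrt{\log(1+z)/z}\le C\log N,$$
because the middle expression is at most $2$ for $z\le1$, and at most $2\sqrt{3\log N}$ for $z>1$. So $\log N/(nu_2)\ge c\psi$ as well. ∎

*Corollary 1.* The first case is Theorem 4(3). In the other cases the upper bounds follow from Theorem 3 with $(q,q')=(q_s(F),q_{2s}(F))$. For the lower bounds use Theorem 4(2) with $N=2$ and $u_1=1$. If $q_{2s}(F)=0$, let $B_1,B_2$ partition a $2s$-set that is never complete, and take $u_2=0$. Otherwise take $u_2=1$. ∎

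*Corollary 2.* The law is $F_2\in\Psi(1/2,0)$, so Theorem 3 gives the upper bound. Theorem 4(1), with $k=s-1$ and $u=1$, gives the term $d/n$. All blocks in that construction are singletons, and its condition numbers are bounded.

For the term $n^{-1/2}$, use (10) and (12) with $N=2$ and $\Lambda^2=s-1$. The sum of the observed entries of the incomplete block $B_j$, multiplied by $\sqrt s/(s-1)$, equals $U_j$ plus independent $N(0,1)$ noise. The contrasts between those entries are independent noise.

Given $Y$ and $O$, a row is thus equivalent to a bivariate normal vector with the same mean under both hypotheses. Its covariance is $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ with $2\tau^2$ added to one of the diagonal entries. Hence $\mathrm{KL}(\bar P_1,\bar P_2)\le C\tau^4$, and Lemma 4 applies with $\bar Q=\bar P_2$ and $\tau^2=cn^{-1/2}$. The eigenvalues of $\Sigma$ lie in $[\tau^2/2,\max\{4,s-1\}]$, which gives the claimed condition number. ∎

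*Corollary 3.* The upper bound and the lower bound $\psi$ were proved above. Apply Theorem 4(1) with
$$k=\min\{s-1,\lfloor1/\epsilon\rfloor\}\ge\frac s{2(1+s\epsilon)}.$$
If $k=1$, we may take $u=q$. If $k\ge2$, then $\epsilon\le1/2$, and we may take $u=(1-\epsilon)^{s-k}\le4q$. ∎
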